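# Context Length and the Sharp Budget for Sequential Best-Arm Identification with Two Choices per Word

Claude

*Autonomous unpublished manuscript*

## Abstract

A brain-computer speller identifies the words of a text one at a time from noisy responses to flashed stimuli. Zhou et al. (2023) model this as a sequence of best-arm identification tasks tied together by a language model, and propose sequential top-two Thompson sampling (STTS). Since the speller is never told the true words, one mistake can spoil every later task. We determine the budget needed to prevent this when the model allows at most two words after any context. Rewards are unit-variance Gaussian with known baseline and known gap $\Delta$, and the vocabulary may grow polynomially with the text length $M$. For a context window of $K\le M$ words, the worst-case threshold for the number $n$ of pulls per word, as $M\to\infty$, is

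$$n\Delta^2\sim\max\Big\{3\ln M,\ 2\big(\sqrt{\ln M}+\sqrt{\ln K}\big)^2\Big\}.$$

Below the threshold, there are models on which every agent gets almost every word wrong. Above it, a beam search of constant width gets almost every word right. The threshold of STTS is $8\ln M$ for every $K$. For Markov models with $b$ choices per word, we show that the optimal threshold is $2(b-1/b)\ln M$.

## 1 Introduction

A brain-computer interface lets a person operate a device through recorded brain activity. In the P300 speller, candidate words are flashed on a screen, and a flash of the intended word evokes a slightly larger response than the others. Flashes take time, so the system should use few of them per word.

Zhou et al. (2023) treat each word as the best arm of a bandit, with a language model as the prior. Their algorithm, STTS, feeds its own past recommendations to the language model. Their fixed-budget error bound accordingly has a main term and a remainder term, the latter accounting for earlier mistakes. When the conditional entropies are bounded away from zero, the remainder vanishes only if the budget per word grows faster than $M^2$.

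This leaves open how much of the cost of earlier mistakes belongs to the algorithm and how much to the problem. An agent could keep several readings of the text and let later words decide among them. We find exactly how much this can save when there are two choices per word. The answer depends on how far back the language model looks.

**Contributions.** We work with Gaussian rewards, a known baseline and gap, and a fixed budget per word. There are three contributions.

- We construct language models with two choices per word, and vocabulary polynomial in $M$, that defeat every agent below the threshold in the abstract. The two terms of the threshold come from two different constructions.
- We propose a sequential beam search (SBS) that succeeds above the threshold on every two-choice model and every text that the model allows. The threshold has a phase transition at $K\approx M^{0.0505}$.
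- We show that the threshold of STTS is $8\ln M$. Its budget can therefore be cut by a factor of $8/3$ for short windows, and no further. For $K=M^{1-o(1)}$ it is optimal to first order. We also find the optimal threshold for Markov models with any fixed number of choices.

### 1.1 Related work

We discuss bandits first, then search and tracking, and then decoding.

Top-two Thompson sampling is due to Russo (2016). Atsidakou et al. (2022) and Nguyen et al. (2024) give prior-dependent fixed-budget bounds for a single task. Azizi et al. (2022) study a sequence of tasks drawn independently from an unknown prior. In those settings, a wrong answer does not hide the location of the next optimal arm. The closest work is Zhou et al. (2023), which gives no lower bound.

A single task of our problem is a classical search problem. Probing the most likely location goes back at least to Zigangirov (1966). Castañón (1995) shows that probing one of the two most likely locations is optimal over a fixed horizon under a symmetry condition. Castro and Tánczos (2019) use adaptive probes to detect a moving signal, but do not track it. Arias-Castro et al. (2008) detect a hidden path, and McCulloch and Nahum (2026) track a random walk, in both cases with all locations observed. Our agent must know roughly where the text is in order to observe it at all.

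Several of our tools are borrowed. Merging paths with the same state is due to Viterbi (1967). Pruning by rank and by score gap is standard in trellis decoding (Anderson and Mohan, 1984; Simmons, 1990). The trade-off between doubtful and wrong decisions is that of Forney (1968), and a similar sum of square roots governs exact support recovery (Butucea et al., 2018). Our sampling rule smooths a potential as in online learning (Abernethy et al., 2014). The hard models use a de Bruijn shift and a Hamming syndrome. To our knowledge, the thresholds and the potential that attains them are new.

## 2 Sequential best-arm identification

There are $M$ tasks and $J$ arms, also called words. The text $(A_1^*,\dots,A_M^*)$ is drawn from a language model $\rho$ known to the agent. In task $m$ the agent makes at most $n$ adaptive pulls. Pulling $A_{t,m}$ gives

$$R_{t,m}=\Delta\,\mathbb I\{A_{t,m}=A_m^*\}+\eta_{t,m},$$

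where the $\eta_{t,m}$ are independent standard Gaussians. The agent then recommends $\psi_m$ and moves on. It remembers all its observations but is never shown the text. Its error is

$$\mathrm{Err}=\frac1M\sum_{m=1}^M\mathbb P(\psi_m\ne A_m^*).$$

This is the fixed-budget setting of Zhou et al. (2023), with the common mean of the suboptimal arms known and subtracted. Our lower bounds remain true if that mean is unknown, since revealing it only helps the agent.

### 2.1 Prior specification

We call $\rho$ a *$(b,K)$-model* if the conditional law of each word depends only on its position and the previous $K$ words, and is supported on at most $b$ words. For example, top-$b$ truncation of a language model with window $K$ gives a $(b,K)$-model. We pad each support to exactly $b$ words, called the *successors* of the context. A text is *admissible* if each word is a successor of its context.

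Write $N=n\Delta^2$. Throughout, $\Delta$ and $b$ are fixed, $M\to\infty$, and

$$\frac{N}{\ln M}\to c\in(0,\infty),\qquad \frac{\ln K}{\ln M}\to\gamma\in[0,1].$$

## 3 Sequential beam search

SBS is designed for $b=2$. It keeps at most $B$ admissible prefixes, called *candidates*, each with a score. It starts from the empty prefix with score $0$. At the start of a task, each candidate is replaced by its two *children*, which inherit its score. Pulling a word and observing $R$ adds the log-likelihood ratio $Z=\Delta R-\Delta^2/2$ to every entry of the list that ends in that word.

Let $s_0=1-\sqrt{2/3}\approx0.1835$ and $g_0=\frac12-s_0\approx0.3165$. Besides $B$, the parameters are $\varepsilon>0$ and $s\in[s_0,\frac12)$. Put $g=\frac12-s$ and $\alpha=g/g_0\le1$.

### 3.1 Sampling procedure

The sampling rule uses a price for how concentrated a distribution is.

**Definition 1 (Patterns).** Let $F(1)=g_0$ and $F(k)=\frac12-\frac1{6k}$ for $k\ge2$. A *pattern* on a finite set is a probability vector of one of two kinds:

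- the uniform distribution on $k\ge1$ elements, with price $F(k)/k$;
- masses $\frac23$ and $\frac13$ on two elements, with price $\frac29$.

For a probability vector $q$, let $C(q)$ be the least average price of a mixture of patterns equal to $q$. The function $C$ is convex.

A task is *shared* if some word is a successor of every candidate. In that case SBS pulls one such word $n$ times.

Otherwise the task is *split*. For a distribution $q$ on the children, let $\bar q$ be the induced distribution on their parents. For $0\le t\le n$ and a score vector $x$, define

$$V_t(x)=\max_q\Big\{\langle q,x\rangle-\alpha N\Big[\big(1-\tfrac tn\big)C(\bar q)+\tfrac tnC(q)\Big]-\tfrac{\sqrt n}2\|q\|_2^2\Big\}.\tag{1}$$

In round $t$, SBS computes the maximizer $q_t$ at the current scores and pulls the word with the largest total $q_t$-mass.

### 3.2 Pruning rule and decision rule

To *merge* is to keep only one highest-scoring entry among those with the same last $K$ words. To *prune* is to delete every entry whose score is at least $gN$ below the top score, and then keep the best $B$ of the rest.

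**Algorithm 1 (SBS).** For $m=1,\dots,M$:

1. Replace the candidates by their children and make $n$ pulls as in Section 3.1.
2. Merge, then prune.
3. If the survivors do not all end in the same word, run an *audit*: pull each of their last words $\lfloor\varepsilon n/B\rfloor$ times, then prune again.
4. Recommend the last word of a top-scoring survivor.

This uses up to $(1+\varepsilon)n$ pulls per task. To meet a budget of $n$, we run it with $\lfloor n/(1+\varepsilon)\rfloor$ in place of $n$.

## 4 Theoretical results

Define

$$c^*(\gamma)=\max\big\{3,\ 2(1+\sqrt\gamma)^2\big\}.$$

We begin with the lower bound.

**Theorem 1.** *If $c<c^*(\gamma)$, there are $(2,K)$-models with $J\le M^8$ on which the smallest error of any agent tends to $1$.*

An agent that is told the earlier words has error at most $e^{-N/8}$ on every two-choice model. So the whole logarithmic budget in Theorem 1 is the cost of error propagation.

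The two terms of $c^*$ reflect two ways to lose the text. In the first, an ambiguity doubles at each word faster than the agent can resolve it. Keeping $2^r$ readings tied through one task has probability about $\exp(-\frac N22^{-r}(1-2^{-r}))$, and these exponents sum to $N/3$. In the second, many mildly doubtful words accumulate in the window, one of them is wrong, and the model then branches on their checksum.

The next theorem shows that there is no more likely way to lose the text.

**Theorem 2.** *If $c>c^*(\gamma)$, there are constants $s,B,\varepsilon$, depending only on $c$ and $\gamma$, for which SBS with budget $n$ has $\mathrm{Err}\to0$. The convergence is uniform over all vocabulary sizes, all $(2,K)$-models and all fixed admissible texts.*

Thus windows up to $M^{\gamma_0}$, with $\gamma_0=(\sqrt{3/2}-1)^2\approx0.0505$, cost nothing to first order. Beyond that point the threshold rises from $3$ to $8$.

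We next compare with STTS, run with the prior of Section 2 and recommending the posterior mode. Call an agent *committing* if it pulls and recommends only successors of its own earlier recommendations. STTS is committing.

**Proposition 3.** *If $c<8$, there are $(2,1)$-models with $J\le2M^3$ on which every committing agent has $\mathrm{Err}\to1$. If $c>8$, STTS has $\mathrm{Err}\to0$ uniformly over all $(2,K)$-models.*

Finally, we allow more choices per word in the Markov case.

**Theorem 4.** *Fix $b\ge2$ and let $\beta_b=b/(2(b^2-1))$. If $c<1/\beta_b$, there are $(b,1)$-models with $J\le bM^3$ on which the smallest error of any agent tends to $1$. If $c>1/\beta_b$, there is an agent with $\mathrm{Err}\to0$ uniformly over all $(b,1)$-models and admissible texts.*

We do not use Theorem 1 of Zhou et al. (2023), which as printed lacks a factor growing with $J$. For $M=1$ and a uniform prior on $J=2(n+1)$ arms, inequality (2) below gives error at least $\frac12$, while that bound tends to $0$ as $n\to\infty$.

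## 5 Conclusion

With two choices per word, the worst-case budget for following a text is set by its length and the context window. Keeping a few readings saves up to a factor of $8/3$ over committing to each word, and the saving disappears when the window spans the text. These results are asymptotic, and the hard models are artificial. We have not determined the threshold for a fixed vocabulary, for an unknown baseline, or for $b\ge3$ with $K>1$.

## A Proof of Theorem 1

In all the appendices, $M$ is large, and we use $\ln M=\Theta(n)$. Implied constants never depend on the model or the text. A pull is *true* if it is a pull of the current word $A_m^*$.

### A.1 Losing the text

We may fix the agent's internal randomness and assume that it uses all $n$ pulls. A task is *missed* if it has no true pull.

Condition on the text and the observations through task $m_0$. The *null run* continues the agent from there with rewards equal to the noise alone. It is independent of the rest of the text, and it agrees with the actual run up to and including the choice of the first true pull. It names at most $n+1$ words per task. Hence

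$$\begin{aligned}&\mathbb P\big(\text{tasks }m_0+1,\dots,m-1\text{ are missed, and }A_m^*\text{ is pulled or recommended in task }m\big)\\&\qquad\le(n+1)\max_a\mathbb P(A_m^*=a\mid A_1^*,\dots,A_{m_0}^*).\end{aligned}\tag{2}$$

Call $(m_0,m)$ *far* if this maximum is always at most $M^{-3}$. With probability at least $1-(n+1)/M$, the event in (2) occurs for no far pair.

Say that the agent is *lost* at $m_1$ if, for some $m_0<m_1$, tasks $m_0+1,\dots,m_1$ are missed and $(m_0,m)$ is far for every $m>m_1$. On the event just described, induction on $m$ shows that every task after $m_1$ is missed and wrongly recommended. It therefore suffices to show that the agent is lost within the first $M/n$ tasks with probability tending to $1$.

### A.2 The shift model

We treat general $b$ and assume $c\beta_b<1$. For $b=2$, this is $c<3$.

Let $\ell=\lceil3\log_bM\rceil$. Draw independent uniform digits $\omega_m\in\{0,\dots,b-1\}$, with $\omega_m=0$ for $m\le0$, and set

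$$A_m^*=(\omega_{m-\ell+1},\dots,\omega_m).$$

This is a $(b,1)$-model with $J\le bM^3$. A pair $(m_0,m)$ is far when $m\ge m_0+\ell$. So $\ell-1$ consecutive missed tasks make the agent lost.

Consider a block of $T=n^5$ tasks, and condition on the text and observations before it. A reward sequence $y\in\mathbb R^{nT}$ determines the pulled arms. For fixed $y$, let $\chi_u$ indicate that pull $u$ is true, and let $\mu_u$ be its mean over the text. Then $\mu_u$ is a function of $y_1,\dots,y_{u-1}$. In the $r$th task of the block, $\mu_u\le b^{-\min(r,\ell)}$. Since $\frac12\sum_{r\ge1}b^{-r}(1-b^{-r})=\beta_b$, we get

$$\frac{\Delta^2}2\sum_u\mu_u(1-\mu_u)\le\beta_bN+1,\qquad\sum_u\mu_u\le2n.$$

Let $\varphi$ be the standard Gaussian density. By Jensen's inequality, the density of $y$ satisfies

$$\mathbb E\prod_u\varphi(y_u-\Delta\chi_u)\ \ge\ \exp\mathbb E\sum_u\ln\varphi(y_u-\Delta\chi_u)\ \ge\ e^{-\beta_bN-1}\prod_u\varphi(y_u-\Delta\mu_u).$$

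The last product is a probability density under which the $y_u-\Delta\mu_u$ are independent standard Gaussians. It gives mass at least $\frac12$ to $\{\sum_uy_u\le2n\Delta\}$. This event therefore has actual probability at least $\frac12e^{-\beta_bN-1}$.

In the actual run, $\sum_uy_u=\Delta H+\sum_u\eta_u$, where $H$ counts the true pulls. Also $\mathbb P(\sum_u\eta_u<-n\Delta\sqrt{2T})\le e^{-N}$. So with probability at least $e^{-\beta_bN}/10$,

$$H\le2n+n\sqrt{2T}\le2n^{7/2}.$$

The block then contains at least $n^{3/2}/3\ge\ell$ consecutive missed tasks.

The first $M/n$ tasks contain $\lfloor M/n^6\rfloor$ blocks, and $Me^{-\beta_bN}/n^6\to\infty$. This proves Theorem 1 for $c<3$, and the lower bound in Theorem 4.

### A.3 The checksum model

Now let $3\le c<2(1+\sqrt\gamma)^2$, so that $\gamma>0$. Choose $s\in(0,\frac12)$ slightly below $\sqrt\gamma/(1+\sqrt\gamma)$, so that

$$cs^2/2<\gamma,\qquad c(1-s)^2/2<1.$$

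Put $g=\frac12-s$, $k=\lceil n^4e^{s^2N/2}\rceil\le K$ and $\ell=\lceil3\log_2M\rceil$.

The text consists of periods of $k+\ell$ words. Each period uses fresh fair bits $\omega_1,\dots,\omega_k$ and $\omega'_1,\dots,\omega'_\ell$. Let $r$ be the string $\omega'$ of the previous period, or zeros in the first period. Let the checksum $S$ be the bitwise XOR of the integers $j\le k$ with $\omega_j=1$. The words of the period are

$$(r,\omega_1),\dots,(r,\omega_k),\quad(r,S,\omega'_1),\ (r,S,\omega'_1\omega'_2),\ \dots,\ (r,S,\omega'_1\cdots\omega'_\ell).$$

This is a $(2,K)$-model with $J\le M^8$. Every word of a later period contains $\ell$ bits drawn after word $k$ of this period. So an agent that misses the last $\ell$ tasks of a period is lost.

Condition on everything before a period. We may generate the rewards of its $j$th task, for $j\le k$, from independent variables $O_{j,t}\sim\mathcal N((\omega_j-\frac12)\Delta,1)$. In round $t$, the word $(r,1)$ pays $\Delta/2+O_{j,t}$, the word $(r,0)$ pays $\Delta/2-O_{j,t}$, and other words pay independent noise.

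Condition also on all the $O_{j,t}$ and all other noise. The bits $\omega_j$ are then independent with log-odds $\Lambda_j=\Delta\sum_tO_{j,t}$. The null run over the last $\ell$ tasks is now fixed, and its pulls name at most $n\ell$ checksums.

Call $j$ *doubtful* if $gN\le|\Lambda_j|\le gN+1$. Before this conditioning, the $|\Lambda_j|$ are independent copies of $|\mathcal N(N/2,N)|$. So each $j$ is doubtful with probability at least $(2\pi N)^{-1/2}e^{-s^2N/2}$. Since $n\ell=O(n^2)$, with probability at least $\frac12$ there are at least $n\ell+1$ doubtful positions. Let $I$ be the first $n\ell+1$ of them, and condition on the bits $\omega_j$ outside $I$.

There are $|I|$ configurations in which exactly one bit in $I$ takes its less likely value. They have distinct checksums, and each has probability at least

$$\frac{1-|I|e^{-gN}}{1+e^{gN+1}}\ge\frac{e^{-gN}}4.$$

One of these checksums is not named by the null run. If that configuration occurs, the last $\ell$ tasks are missed.

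So each period makes the agent lost with conditional probability at least $e^{-gN}/8$. Since $g+s^2/2=(1-s)^2/2$, the number of periods in the first $M/n$ tasks, multiplied by $e^{-gN}$, is $Me^{-(1-s)^2N/2-o(N)}\to\infty$. ∎

## B Proof of Theorem 2

Choose $\varepsilon$ with $c/(1+\varepsilon)>c^*(\gamma)$. From now on, $n$, $N$ and $c$ refer to the pulls in step 1 of Algorithm 1, so $c>c^*(\gamma)$ still holds. Take $s=\max\{s_0,\sqrt\gamma/(1+\sqrt\gamma)\}$, lowered slightly if it equals $\frac12$. Then take $B>1/(2g)$ large enough that

$$\frac{cs^2}2>\gamma,\qquad c\Big(\frac{(1-s)^2}2-\frac1{2B}\Big)>1.\tag{3}$$

Fix an admissible text. If $\chi$ indicates that a pull is true, then $Z=\Delta\eta+(\chi-\frac12)\Delta^2$. For any $\mu$, it follows that

$$(\mu-\chi)Z+\tfrac{\Delta^2}2\mu(1-\mu)=\sigma\eta-\tfrac{\sigma^2}2,\qquad\text{where }\sigma=(\mu-\chi)\Delta.\tag{4}$$

Let $\mathcal G$ be the event that $\sum Z^2\le C_0n$ within every task. For a large constant $C_0$, the chi-square tail bound and a union bound give $\mathbb P(\mathcal G)\to1$.

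We also use Ville's inequality: a nonnegative supermartingale with initial value $v$ ever reaches $a$ with probability at most $v/a$.

### B.1 The price of branching

For $\nu\in[0,\frac12]$, let

$$h_s(\nu)=g\nu-\tfrac12\big((\nu-s)^+\big)^2.$$

This function is concave and nondecreasing, and $h_s(\nu)\le\nu(1-\nu)/2$.

**Lemma 5.** *Let $q$ be a distribution on the children. Let $\lambda$ be its largest mass, and let $\nu$ be the sum over parents of the smaller of the two children's masses. Then*

$$\text{(a)}\ \ C(\bar q)-C(q)\le\tfrac12\lambda(1-\lambda),\qquad\text{(b)}\ \ \alpha\big(C(\bar q)-C(q)\big)\le h_s(\nu).$$

*Proof.* We have $h_s(\nu)/g=\nu-((g-\frac12+\nu)^+)^2/(2g)$, which is nonincreasing in $g$. Hence $\alpha h_{s_0}\le h_s$, and it suffices to prove (b) for $s=s_0$. Write $h=h_{s_0}$.

*Reduction to patterns.* Take an optimal mixture $q=\sum_pw_pp$. By convexity, $C(\bar q)-C(q)\le\sum_pw_pD(p)$, where $D(p)=C(\bar p)-\mathrm{price}(p)$. Also $\nu(q)\ge\sum_pw_p\nu(p)$.

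We claim that $\lambda(q)=\sum_pw_p\lambda(p)$. By linear programming duality, there is a vector $z$ such that every pattern used maximizes $\langle p,z\rangle-\mathrm{price}(p)$. Let $i$ maximize $z_i$. Every maximizing pattern has its largest mass at $i$:

- A uniform pattern omitting $i$ is improved by adding $i$, since $F(k)/k$ is strictly decreasing.
- Suppose a $(\frac23,\frac13)$ pattern has its larger mass at $i'\ne i$. Swapping the coordinates $i$ and $i'$ shows that $z_{i'}=z_i$. The uniform pattern on $\{i,i'\}$ is then better, since $\frac5{24}<\frac29$.

This proves the claim. By the concavity of $\lambda(1-\lambda)$ and the properties of $h$, it remains to show that $D(p)\le\frac12\lambda(1-\lambda)$ and $D(p)\le h(\nu)$ for each pattern $p$.

*Patterns.* If the support of $p$ contains no two siblings, then $D(p)\le0$. If $p$ is $(\frac23,\frac13)$ on two siblings, then $D(p)\le g_0-\frac29=h(\frac13)\le\frac19$, which gives both bounds.

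Otherwise, $p$ is uniform on $j=k+l$ children of $k$ parents, of which $l\ge1$ contribute both children. Then $\lambda=1/j$ and $\nu=l/j$. The vector $\bar p$ is a mixture of uniform patterns on $k$ and $l$ elements, with weights $k/j$ and $l/j$. Thus

$$jD(p)\le F(k)+F(l)-F(j).$$

We have $F(i)\le\frac12-\frac1{6i}$ for all $i$, with equality for $i=j$, and $\frac1k+\frac1l\ge\frac4j$. So the right side is at most $\frac12-\frac1{2j}$, which proves (a). For (b) there are four cases.

- If $l\ge2$, then $jD(p)\le F(l)\le0.21\,l$. By concavity, $jh(l/j)\ge2l\,h(\frac12)=l(g_0-g_0^2)>0.21\,l$.
- If $l=1$ and $j=2$, then $jD(p)\le2g_0-\frac5{12}=g_0-g_0^2=2h(\frac12)$.
- If $l=1$ and $j=3$, then $\bar p$ is itself a pattern, so $D(p)\le\frac29-\frac4{27}<g_0-\frac29=h(\frac13)$.
- If $l=1$ and $j\ge4$, we need $\frac1{6j(j-1)}\ge\frac j2((\frac1j-s_0)^+)^2$. Since $s_0>0.18$, the right side is below $0.01$ for $j=4$, below $0.001$ for $j=5$, and zero for $j\ge6$. ∎

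### B.2 The potential

An entry of the list is *true* if its last $K$ words agree with the text. A true candidate has a true child. Let $x^*$ be the score of the true candidate. During a task we follow its true child, and merging can only raise $x^*$. For the current score vector $x$, define

$$V(x)=\max_q\{\langle q,x\rangle-\alpha NC(q)\},\qquad U=V(x)-x^*.$$

Point masses show that $V(x)\ge\max_ix_i-gN$. Hence $U\ge-gN$, with equality when the list consists of the true candidate alone. Deleting entries does not increase $V$. So merging does not increase $U$, and neither does pruning, provided the true candidate survives.

Declare *failure* if $U\ge-N/(2B)$ at the end of step 1, or at the end of the pulls of an audit. The true candidate cannot be pruned before failure. Indeed, if it is $gN$ below the top, then $U\ge0$. If $B$ entries score at least $x^*$, the uniform pattern on them gives $U\ge-N/(2B)$.

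We now bound the change from $U$ to $U'$ caused by each kind of sampling.

**Shared tasks.** Let $Y$ be the total increment of the pulled word if that word is true, and minus that total otherwise. Given the past, $Y\sim\mathcal N(N/2,N)$. Every parent has one child with the same increment as the true child, and another whose increment is smaller by $Y$. Call the task *clean* if $Y\ge gN$, and *dirty* otherwise.

Any $q$ puts mass at least $\nu$ on the lower-scoring siblings. With $Y^-=\max(-Y,0)$, Lemma 5(b) therefore gives

$$U'\le U+Y^-+\max_\nu\{Nh_s(\nu)-\nu|Y|\}.$$

The maximum is $0$ for $|Y|\ge gN$, and $\frac N2[(\frac12-|Y|/N)^2-s^2]$ otherwise.

Put $\zeta=(N/2-Y)/\sqrt N$, which is standard Gaussian. The task is dirty exactly when $\zeta>s\sqrt N$. Define $\xi=0$ for a clean task and $\xi=\min\{gN,(\zeta^2-s^2N)/2\}$ for a dirty one. Then

$$\min(U',0)\le U+\xi.\tag{5}$$

For $Y>-gN$, this follows from the preceding bound. For $Y\le-gN$, it holds because $\xi=gN$ and $U\ge-gN$. Integrating separately below and above $\zeta=(1-s)\sqrt N$ gives

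$$\mathbb E\big[e^\xi\,\mathbb I\{\text{dirty}\}\big]\le\varpi:=(\sqrt N+1)e^{-s^2N/2}.\tag{6}$$

**Split tasks.** Let $x^t$ be the scores after round $t$, and let $\mu_t$ be the $q_t$-mass of the pulled word. Note that $\mu_t\ge1/(2B)$. We claim that

$$\alpha\big(C(\bar q_t)-C(q_t)\big)\le\tfrac12\mu_t(1-\mu_t).$$

If $\mu_t\le\frac12$, use Lemma 5(a) and $\lambda\le\mu_t$. If $\mu_t>\frac12$, use Lemma 5(b) and $\nu\le1-\mu_t$, which holds because siblings end in different words.

Substituting $q_t$ in the definition of $V_{t-1}$ now gives

$$V_t(x^{t-1})\le V_{t-1}(x^{t-1})+\tfrac{\Delta^2}2\mu_t(1-\mu_t).$$

The objective in (1) is $\sqrt n$-strongly concave, and a pull changes at most $B$ scores. Therefore

$$V_t(x^t)\le V_t(x^{t-1})+\mu_tZ_t+\frac{BZ_t^2}{2\sqrt n}.$$

Finally, $V_0(x^0)$ is at most the value of $V$ on the parents, and $V-\sqrt n/2\le V_n\le V$. Summing over rounds and using (4), we obtain on $\mathcal G$

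$$U'\le U+\sum_t\big(\sigma_t\eta_t-\sigma_t^2/2\big)+O(\sqrt n),\qquad\sigma_t=(\mu_t-\chi_t)\Delta.\tag{7}$$

Call a split task *clean* if the total increment of the true word exceeds that of every other child's word by at least $gN$, and *dirty* otherwise.

**Audits.** Inequality (7) also holds for an audit. Apply the smoothness bound to $V_n$ on the list of survivors, with $\mu_t$ the mass of the pulled word under its maximizer. Then add the nonnegative terms $\frac{\Delta^2}2\mu_t(1-\mu_t)$ and use (4).

### B.3 Excursions rarely fail

An *excursion* starts at a task that begins with the true candidate alone. It ends at failure, or at the end of the first task that leaves the true candidate alone. Its first task is shared. If that task is clean, the excursion ends there with a correct recommendation.

Call a task *quiet* if it is shared, clean and has no audit, and *loud* otherwise. After a quiet task, all survivors end in the true word. After $K$ consecutive quiet tasks they have all merged, so the excursion has ended.

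We cut an excursion off after its $L$th loud task, where $L=\lceil\ln n\rceil$. It then has at most $T=3LK$ tasks. By (3), $T\varpi\le e^{-\Omega(N)}$.

Let $X$ be the running sum, within the excursion, of the terms $\xi$ in (5) and $\sigma\eta-\sigma^2/2$ in (7). On $\mathcal G$, at each time at which failure is checked,

$$-gN\le\min(U,0)\le-gN+X+O(L\sqrt n).\tag{8}$$

So failure requires $X\ge gN-N/(2B)-o(N)$.

By (6), $e^X$ becomes a supermartingale when divided by $1+\varpi$ at each shared task, and $(1+\varpi)^T\le2$. Failure also requires a dirty first task. Apply Ville's inequality after that task, and then (6). The probability that $\mathcal G$ holds and the excursion fails is at most

$$2\varpi\,e^{-gN+N/(2B)+o(N)}=\exp\Big(-N\Big[\frac{(1-s)^2}2-\frac1{2B}-o(1)\Big]\Big)=o(1/M),\tag{9}$$

where the last step uses (3).

### B.4 Excursions are rarely cut off

Let $\delta=\min\{g,\varepsilon/(4B)\}$. An audit is *good* if the increment of the true word exceeds that of every other audited word by at least $\delta N$. A task is *regular* if it is clean and its audit, if any, is good.

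We first show that on $\mathcal G$, except with probability $O(e^{-N})$, an excursion has $O(1)$ irregular tasks. If each of at most $k$ trials succeeds with conditional probability at most $p$, then $d$ or more succeed with probability at most $(kp)^d$. When $kp\le e^{-\Omega(N)}$, this is at most $e^{-N}$ for a constant $d$. This fact handles the first three kinds of irregular task.

1. *Dirty shared tasks.* Here $k=T$ and $p=e^{-s^2N/2}$.
2. *Bad audits.* Here $k=L$ and $p=e^{-\Omega(N)}$, since the expected margin is about $\varepsilon N/B$.
3. *Dirty split tasks with at least $0.9n$ true pulls in step 1.* Draw the rewards of each word from its own i.i.d. sequence. Except with probability $e^{-\Omega(N)}$, the true word gains at least $0.4N$ for every pull count in $[0.9n,n]$, and no other child's word ever gains more than $0.05N$. Since $g<0.35$, we may take $k=L$ and $p=e^{-\Omega(N)}$.
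4. *Other split tasks.* Each has at least $0.1n$ rounds with $\sigma\ge\Delta/(2B)$, so it adds at least $N/(40B^2)$ to $\Sigma=\sum\sigma^2$. By Ville's inequality, except with probability $e^{-N}$, we have $\sum\sigma\eta\le\Sigma/4+2N$ throughout the excursion. By item 1 and $\xi\le gN$, it follows that $X\le O(N)-\Sigma/4$. But (8) gives $X\ge-o(N)$. So $\Sigma=O(N)$, and there are $O(1)$ such tasks.

It remains to count regular loud tasks. Between tasks, define

$$W=\sum_i4^{(x_i-x^*)/(\delta N)}.$$

Pruning ensures that $|x_i-x^*|<gN$, so each term lies between $4^{-1/\delta}$ and $4^{1/\delta}$.

In a regular task without failure, each candidate has one of two outcomes:

- It leaves one survivor, which ends in the true word and whose score relative to $x^*$ has not increased.
- It leaves at most two survivors, each with relative score lowered by at least $\delta N$.

For a clean split task, this holds because the sibling of any child ending in the true word is pruned, and all other children lose at least $gN$. For a clean shared task, each parent leaves at most one child, whose relative score has not increased. If that child ends in a false word, the audit lowers it by at least $\delta N$.

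Hence $W$ does not increase in a regular task. If the task is also loud, some candidate has the second outcome. Indeed, a split task has a candidate without the true word as a successor, and an audit requires a survivor ending in a false word. So $W$ drops by at least $\frac124^{-1/\delta}$.

Each stretch of regular tasks therefore contains $O(1)$ loud ones. On $\mathcal G$, except with probability $O(e^{-N})=o(1/M)$, the excursion has $O(1)<L$ loud tasks and is not cut off.

### B.5 Counting the errors

There are at most $M$ excursions. By (9) and Section B.4, with probability $1-o(1)$ none fails or is cut off. Wrong recommendations then occur only in excursions whose first task is dirty. The expected number of these is at most $Me^{-s^2N/2}$, and each has at most $T$ tasks. Thus

$$\mathrm{Err}\le o(1)+Te^{-s^2N/2}\to0.\qquad∎$$

## C Proof of Proposition 3

Given the earlier words, a task has two possible answers. By the reward construction in Section A.3, its observations can be generated from $n$ Gaussian variables with a sufficient statistic $\Lambda\sim\mathcal N(\pm N/2,N)$. The sign of $\Lambda$ is wrong with probability

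$$e_N=\mathbb P\big(\mathcal N(0,1)>\sqrt N/2\big)=e^{-N/8-o(N)},\qquad e_N\le e^{-N/8}.$$

No rule does better when the two answers are equally likely.

Let $c<8$ and use the shift model with $b=2$. Until its first mistake, a committing agent errs in each task with conditional probability at least $e_N$. Since $Me_N/n\to\infty$, it errs within the first $M/(2n)$ tasks with probability tending to $1$. The wrong digit stays in every word it pulls during the next $\ell-1$ tasks. These tasks are missed, so the agent is lost, and Section A.1 applies.

Now let $c>8$. Given the correct earlier words, STTS pulls only the two successors. Whichever it pulls, its posterior log-odds are the prior log-odds plus $\Lambda$. Its Bayes decision therefore errs with probability at most $e_N$. If the prior is a point mass, it makes no error. The probability of any mistake in the text is at most $Me^{-N/8}\to0$. ∎

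## D Proof of Theorem 4

The lower bound was proved in Section A.2. For the upper bound, let $c\beta_b>1$.

The agent keeps a score $x(j)$ for each word $j$. Initially the $b$ possible first words have score $0$, and all others have score $-\infty$. Between tasks, each word receives the largest score of a word of which it is a successor, or $-\infty$ if there is none. In each round, the agent pulls a top-scoring word and adds $Z$ to its score. It recommends a top-scoring word.

Fix an admissible text and suppose that $\psi_m\ne A_m^*$. Let $u$ be the last true pull such that the increments of the true pulls from $u$ through the end of task $m$ have a positive sum $w$. Let $m_0$ be the task containing $u$, and let $y$ be $w$ plus the top score just before $u$. Let $\Lambda$ be the sum of the true increments in tasks $m_0+1,\dots,m$.

Every later tail sum of true increments is nonpositive, and the true word's score does not drop between tasks. So that score stays at least $y$ from pull $u$ through task $m$. Just after $u$, all other scores are below $y$. Hence the true word leads for the rest of task $m_0$ and ends it with score $y-\Lambda$. In particular, $m_0<m$.

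If there is no such $u$, take $m_0=0$ and $y=\Lambda\le0$. The true word's score again stays at least $y$. We then regard the empty prefix as a single word with score $0=y-\Lambda$.

In both cases, all pulls in tasks $m_0+1,\dots,m$ are made at scores at least $y$. By induction, at most $b^r$ words have such a score in task $m_0+r$.

Let $\Phi_r=\sum_j(x(j)-y)^+$ at the end of task $m_0+r$, so that $\Phi_0=-\Lambda$. Passing to the next task multiplies this sum by at most $b$. A pull changes it by $Z$, plus at most $|Z|$ if the word falls below $y$. Each word falls below $y$ at most once per task. Let $D_r$ be the sum of all increments in task $m_0+r$. On the event $\mathcal G$ of Appendix B,

$$\Phi_r\le b\,\Phi_{r-1}+D_r+\min(b^r,n)\sqrt{C_0n}.$$

Divide by $b^r$, sum up to $t=m-m_0$, and use $\Phi_t\ge0$. This gives

$$\sum_{r=1}^tb^{-r}D_r-\Lambda\ge-O(\sqrt n\ln n).\tag{10}$$

For fixed $m_0$, the left side of (10) is a sum of terms $(b^{-r}-\chi)Z$. By (4), its exponential has mean $e^{-NS_t}$, where $S_t=\frac12\sum_{r\le t}b^{-r}(1-b^{-r})$. Moreover, $S_t\ge\max\{S_1,\beta_b-b^{-t}\}$. Markov's inequality and a union bound over $m_0$ now give

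$$\mathbb P(\psi_m\ne A_m^*)\le\mathbb P(\mathcal G^c)+e^{o(N)}\sum_{t=1}^me^{-NS_t}\le o(1)+e^{o(N)}\big(e^{-NS_1}+Me^{-\beta_bN}\big).$$

The right side tends to $0$ uniformly in $m$, the model and the text. ∎
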